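# Optimal kernel efficiency for high order density derivatives in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the $r$th derivative of a $d$-variate density converge at a rate that depends only on $D=d+2r$. We ask how much can be gained over the normal kernel with an unconstrained bandwidth matrix, and show that the gain is not a function of $D$ alone. To reach a given asymptotic mean integrated squared error, the best spherically symmetric nonnegative kernels need a fraction $[\{1+o(1)\}c(d/D)]^{D/2}$ of the observations that the normal kernel needs, where $c(\theta)=2(e/\theta)^{1-2\theta}/\Gamma(\theta)^2$. This holds as $d\to\infty$, uniformly in $r$. Our lower bound is matched by explicit unimodal kernels. For all sufficiently large $r$, in every dimension, these need at most $0.86^r$ times as many observations as the best spherical beta kernel. Non-spherical kernels gain nothing further for spherical densities, and their largest gain over all smooth densities reduces exactly to a univariate constant. For the standard normal density, as $d\to\infty$, the same function $c$ governs the sample size needed for a fixed relative exact error, even when signed kernels of bounded $L_1$ norm are allowed.

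*Keywords:* asymptotic relative efficiency, curse of dimensionality, Mellin transform, optimal kernel, unconstrained bandwidth matrices.

## 1 Introduction

A kernel estimator of a density derivative requires two choices, a bandwidth and a kernel. Chacón, Duong and Wand (2009), henceforth CDW, analysed the first choice for all dimensions $d$, derivative orders $r$ and bandwidth matrices. Their error expansion covers any symmetric nonnegative kernel, while their closed formulas are for the normal kernel. They found the optimal rate $n^{-4/(d+2r+4)}$ and remarked that, asymptotically, one more derivative is as costly as two more dimensions. For the normal kernel this rule extends beyond rates: their normal scale bandwidth also involves $d$ and $r$ only through $d+2r$. Data-driven bandwidth matrices were later supplied by Chacón and Duong (2013).

Here we determine how far the second choice can improve these results. The best spherically symmetric nonnegative kernel is proportional to $(1-\|x\|^2)_+^{r+1}$ for $r=0$ (Epanechnikov, 1969; Deheuvels, 1977) and for $r=1$ (Yamasaki and Tanaka, 2023). The same holds for $r=2$, where the variational problem is the one behind the maximal smoothing principle of Terrell (1990). The efficiency of this beta kernel is again a function of $d+2r$, so one might expect the optimal efficiency to be one too.

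We show that at high order each derivative is cheaper than two dimensions by a definite factor in sample size. When $d$ and $r$ are both large we find this factor explicitly. It decreases from $e^{1-2\gamma}\approx0.857$ to zero as $r/d$ increases from zero to infinity, where $\gamma$ is Euler's constant. The rate of convergence in $n$ is unaffected.

In Section 2 we reduce the joint choice of kernel and bandwidth matrix to a variational constant. Section 3 contains the main result, a lower bound for this constant and a matching construction. In Section 4 we replace the asymptotic error by the exact error for the standard normal density, and admit signed kernels. Section 5 gives an application to the normal scale bandwidth, and Section 6 is a discussion. All proofs are in the Appendix.

## 2 Asymptotic relative efficiency

Throughout, we write
$$D=d+2r,\qquad \theta=d/D.$$
Let $\phi$ be the standard normal density on $\mathbb R^d$, and let $\tilde L(t)=\int e^{it^Tx}L(x)\,dx$. With $\mathsf D^{\otimes r}L$ the vector of all $d^r$ weak partial derivatives of order $r$, put
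$$\rho_r(L)=\int\|\mathsf D^{\otimes r}L\|^2=(2\pi)^{-d}\int\|t\|^{2r}|\tilde L(t)|^2dt,\qquad m_2(L)=\frac1d\int\|x\|^2L(x)\,dx .$$
We abbreviate "spherically symmetric" to "spherical".

Given a random sample $X_1,\dots,X_n$ from $f$, the estimator of $\mathsf D^{\otimes r}f(x)$ is $n^{-1}\sum_i\mathsf D^{\otimes r}K_{\mathbf H}(x-X_i)$. Here $K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x)$, and $\mathbf H$ ranges over all symmetric positive definite matrices. We use the assumptions of CDW.

**(A1)** The density $f$ has partial derivatives up to order $r+2$. Those of orders $r$ and $r+2$ are square integrable, and the latter are bounded and continuous.

**(A2)** The kernel $K$ is a density with $K(-x)=K(x)$, $\int xx^TK(x)\,dx=m_2(K)\mathbf I_d$ finite, and $\rho_r(K)<\infty$.

In Fourier form, the asymptotic mean integrated squared error in Theorem 2 of CDW is
$$\mathrm{AMISE}(K,\mathbf H)=n^{-1}\rho_r(K_{\mathbf H})+m_2(K)^2B(\mathbf H),\qquad B(\mathbf H)=\frac{1}{4(2\pi)^{d}}\int\|t\|^{2r}(t^T\mathbf Ht)^2|\tilde f(t)|^2dt. \tag{1}$$
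The asymptotic relative efficiency
$$\mathrm{ARE}_f(K)=\Big\{\inf_{\mathbf H}\mathrm{AMISE}(K,\mathbf H)\Big/\inf_{\mathbf H}\mathrm{AMISE}(\phi,\mathbf H)\Big\}^{(D+4)/4}$$
is the fraction of the sample that $K$ needs to match the normal kernel, so small values favour $K$. Define
$$\mathcal E(d,r)=\inf\big\{m_2(K)^{D/2}\rho_r(K)/\rho_r(\phi):\ K\text{ is spherical and satisfies (A2)}\big\}. \tag{2}$$
For $r=0$ the infimum is attained, in every dimension, by the Epanechnikov kernel, which is proportional to $(1-\|x\|^2)_+$ (Deheuvels, 1977). This gives
$$\mathcal E(D,0)=\Big(\frac4{D+4}\Big)^{D/2+1}\Gamma\Big(\frac D2+2\Big)\asymp D^{1/2}(2/e)^{D/2}, \tag{3}$$
where $\asymp$ means that the ratio lies between two positive absolute constants.

There is a simple reason why familiar kernels obey the $d+2r$ rule. If $\tilde K(t)=k(\|t\|)$, then
$$\rho_r(K)/\rho_r(\phi)=\int_0^\infty u^{D-1}k(u)^2du\Big/\int_0^\infty u^{D-1}e^{-u^2}du.$$
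Taking a marginal of a spherical density, the *montée* of Matheron (1965), changes neither $k$ nor $m_2$. So if $K$ is a marginal of a spherical density on $\mathbb R^D$, the quantity in (2) is at least $\mathcal E(D,0)$. This covers all normal scale mixtures and all spherical beta kernels that satisfy (A2). Equality holds for the marginal of the Epanechnikov kernel, which is proportional to $(1-\|x\|^2)_+^{r+1}$. The ratio
$$\mathcal G(d,r)=\mathcal E(d,r)/\mathcal E(d+2r,0)\le1$$
therefore measures both the gain over the best of these kernels and the departure from the rule.

**Theorem 1.** *Let $d,r\ge1$, and assume that (A1) holds. Let $\mathcal E_f$ be the infimum of $\mathrm{ARE}_f(K)$ over all kernels satisfying (A2).*

*i) If $K$ is spherical, then $\mathrm{ARE}_f(K)=m_2(K)^{D/2}\rho_r(K)/\rho_r(\phi)$, whatever $f$ is.*

*ii) We have*
$$\mathcal G(1,r)\le\mathcal E_f/\mathcal E(D,0)\le\mathcal G(d,r).$$
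*The upper bound is attained by every spherical $f$. The lower bound is the infimum of the middle term over $d$-variate normal densities.*

## 3 The optimal efficiency

For $0<\theta\le1$ let
$$c(\theta)=\frac{2\,(e/\theta)^{1-2\theta}}{\Gamma(\theta)^2}.$$
This function increases to $c(1)=2/e$, while $c(\theta)/\theta$ decreases from $2e$ to $2/e$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d,r\ge1$,*
$$e^{-C/\theta}\ \le\ \frac{\mathcal E(d,r)}{D^{1/2}\,c(\theta)^{D/2}}\ \le\ e^{C\sqrt{r/\theta}}.$$
*The upper bound is met by an explicit kernel that is a nonincreasing function of $\|x\|$. It is a polynomial in $\|x\|$ on the unit ball, and a multiple of a power of $\|x\|$ outside it.*

Together with (3), this gives
$$\mathcal E(d,r)^{2/D}=c(\theta)\exp\{O(d^{-1/2})\}\qquad\text{uniformly in }r\ge0. \tag{4}$$
The theorem is also precise enough to isolate the effect of each derivative, however slowly $r$ grows with $d$. For $0<\theta<1$ put
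$$g(\theta)=\{e\,c(\theta)/2\}^{1/(1-\theta)}.$$
This function is increasing, with $g(\theta)\sim e^2\theta$ as $\theta\to0$ and $g(\theta)\to e^{1-2\gamma}$ as $\theta\to1$.

**Corollary 1.** *Uniformly in $d,r\ge1$,*
$$\mathcal G(d,r)^{1/r}=g(\theta)\exp\big[O\{\min(d,r)^{-1/2}\}\big].$$
*In particular,*
$$\lim_{r\to\infty}\ \sup_{d\ge1}\ \mathcal G(d,r)^{1/r}=e^{1-2\gamma}=0.8569\ldots$$
*Both statements remain true if $\mathcal E(d,r)$ is replaced by the ARE of the kernel in Theorem 2.*

| $r/d$ | $\to0$ | $1/4$ | $1/2$ | $1$ | $2$ | $9/2$ |
|---|---|---|---|---|---|---|
| $c(\theta)$ | 0.736 | 0.683 | 0.637 | 0.561 | 0.454 | 0.310 |
| $g(\theta)$ | 0.857 | 0.799 | 0.749 | 0.666 | 0.547 | 0.383 |

Table 1: Limiting constants. To exponential order, the best spherical kernels need $c(\theta)^{D/2}$ times the sample size of the normal kernel, and $g(\theta)^r$ times that of the best beta kernel.

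We briefly compare these results with earlier work. The solutions for $r\le2$ cited in the Introduction say that $\mathcal G(d,r)=1$ in those cases. For general $r$, Müller (1984) and Gasser, Müller and Mammitzsch (1985) optimise univariate kernels under constraints on their support, smoothness or sign changes. Ehm, Gneiting and Richards (2004) find the density of least variance whose characteristic function vanishes outside a given ball. For fixed $d$, that density has $\rho_r$ growing only geometrically, which implies $\mathcal E(d,r)\le C_d^r/r!$. We know of no earlier determination of the optimal efficiency when $d$ and $r$ both grow.

Several ingredients of the proof come from elsewhere. Diagonalising $\rho_r$ by the Mellin transform is standard for Rellich inequalities; see Yafaev (1999). The idea of combining the radial Mellin transform with harmonic measure on a strip is borrowed from the determination of the exponential rate of the Cohn–Elkies sphere packing bound (OpenAI, 2026), although we use no result from that work. Our kernel is built from a finite Blaschke product, and the difficulty is to show that it is nonnegative. Lemma 3 does this with a determinantal device of de Bruijn (1955). The confluent case of that nonnegativity is Feldheim's (1940) inequality for alternating sums of Laguerre polynomials.

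## 4 Exact error for the normal density

One may doubt whether AMISE constants are meaningful when $d$ and $r$ are large, and whether the lower bound is only a consequence of nonnegativity. We address both points for $f=\phi$. As in Scott and Wand (1991), we measure difficulty by the sample size needed for a given accuracy.

For $M\ge1$, let $\mathcal K_M$ be the class of real functions $L$ with
$$\int L=1,\qquad\int|L|\le M,\qquad\rho_r(L)<\infty.$$
This class is closed under $L\mapsto L_{\mathbf H}$, so it incorporates every bandwidth matrix. The class $\mathcal K_1$ consists of the nonnegative kernels, and $M>1$ admits higher order kernels. No symmetry or moment condition is imposed.

Fix $0<\varepsilon<1$. Let $N_M(d,r)$ be the least $n$ for which some $L\in\mathcal K_M$ satisfies
$$\mathrm{MISE}(L)=\mathbb E\int\Big\|n^{-1}\sum_{i=1}^n\mathsf D^{\otimes r}L(x-X_i)-\mathsf D^{\otimes r}\phi(x)\Big\|^2dx\ \le\ \varepsilon\,\rho_r(\phi).$$
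Define $N_\phi(d,r)$ in the same way, with $L$ restricted to the normal kernels $\phi_{\mathbf H}$.

**Theorem 3.** *Assume that $f=\phi$. Fix $\varepsilon\in(0,1)$ and $M\ge1$, and put*
$$\ell_M=\log\frac{1+M}{2(1-\sqrt\varepsilon)}.$$
*As $d\to\infty$, uniformly in $r\ge0$,*
$$N_M(d,r)^{2/D}\sim\frac{c(\theta)\,D}{4\ell_M},\qquad N_\phi(d,r)^{2/D}\sim\frac{D}{4\ell_1}.$$

Negative kernel values thus change only the constant $\ell_M$, and the dependence on $r/d$ is the same as for the AMISE. If in addition $r/d\to\infty$, then $N_M^{2/D}\sim ed/(2\ell_M)$, whereas $N_\phi^{2/D}\sim r/(2\ell_1)$.

## 5 Application: the normal scale bandwidth

For the normal kernel and variance $\mathbf I_d$, the normal scale bandwidth of CDW is
$$\mathbf H_{\rm NS}=[4/\{(D+2)n\}]^{2/(D+4)}\,\mathbf I_d.$$
In their flow cytometry application, where $d=r=2$, they use the normal scale rule as an approximate upper limit for the bandwidth. Theorem 2 shows how far this practice extends to large $d$ and $r$.

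**Corollary 2.** *Let $r\ge0$. For the normal kernel and a spherical $f$ with variance $\mathbf I_d$ satisfying (A1), the AMISE-optimal bandwidth matrix is $\tau_f\mathbf H_{\rm NS}$ for a scalar $\tau_f$. Over these densities, uniformly in $r$,*
$$\sup_f\tau_f=\frac{\exp\{O(d^{-1/2})\}}{c\{d/(D+4)\}}.$$

As $d\to\infty$, the supremum tends to $e/2\approx1.36$ for fixed $r$, and to about $1.78$ for $r=d$. It is unbounded if $r/d\to\infty$.

## 6 Discussion

The equivalence of one derivative with two dimensions holds for convergence rates, and for the efficiencies of kernels that are marginals of spherical kernels in dimension $d+2r$. Being such a marginal is a stronger requirement than being nonnegative in dimension $d$. Corollary 1 shows that its cost is exponential in $r$, and gives the exponent when $d$ and $r$ are both large.

These results concern high orders, and claim no gain over beta kernels for gradients or Hessians. For fixed $d$, Corollary 1 determines $\mathcal G(d,r)^{1/r}$ only up to a bounded factor. For non-spherical densities, Theorem 1 identifies the two extremes of $\mathcal E_f$ but not its value for each $f$.

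## A Appendix: Proofs

### A.1 Proof of the results in Section 2

#### A.1.1 Proof of Theorem 1

Rescaling $K$ does not change its ARE, so take $m_2(K)=1$. Write
$$V_K(\mathbf H)=\rho_r(K_{\mathbf H})=(2\pi)^{-d}|\mathbf H|^{-1/2}\int(t^T\mathbf H^{-1}t)^r|\tilde K(t)|^2dt. \tag{5}$$
The functions $V_K$ and $B$ are homogeneous of degrees $-D/2$ and $2$. Minimising (1) over scalar multiples of $\mathbf H$ gives
$$\mathrm{ARE}_f(K)=\inf_{\mathbf H}V_KB^{D/4}\big/\inf_{\mathbf H}V_\phi B^{D/4}. \tag{6}$$
The denominator is positive. Indeed, on $\{\operatorname{tr}\mathbf H=1\}$ we have $V_\phi\ge\rho_r(\phi)$, and $B$ is bounded away from zero by compactness, since $\tilde f\neq0$ near the origin.

*Part i) and the upper bound.* For spherical $K$, polar coordinates in (5) give $V_K/V_\phi=\rho_r(K)/\rho_r(\phi)$ for all $\mathbf H$. This proves i), and hence $\mathcal E_f\le\mathcal E(d,r)$.

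Averaging a function over the orthogonal group does not increase $\rho_r$, by convexity. Applied to $K_{\mathbf H}$, it replaces the second moment matrix $\mathbf H$ by $(\operatorname{tr}\mathbf H/d)\mathbf I_d$. If $f$ is spherical, then $B$ is convex and orthogonally invariant, so $B$ does not increase either. Thus $\mathcal E_f=\mathcal E(d,r)$ for spherical $f$.

*The lower bound.* There is nothing more to prove if $d=1$, so let $d\ge2$. Put $\kappa(d,r)=\mathcal E(d,r)\rho_r(\phi)$. The same averaging shows that, in any dimension and for any order, every density $L$ with a finite second moment satisfies
$$\rho_r(L)\ge\kappa(d,r)\,m_2(L)^{-(d+2r)/2}. \tag{7}$$

Write $x=(x_1,y)$ and $k=2r+1$. Under $K$, let $p(y)$ be the marginal density of $y$, and let $\nu(y)$ be the conditional second moment of $x_1$. Applying (7) to the univariate conditional densities gives
$$\int(\partial_1^rK)^2\ge\kappa(1,r)\,I,\qquad I=\int_{\{p>0\}}p(y)^2\nu(y)^{-k/2}dy.$$

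Define a density $K^\uparrow$ on $\mathbb R^k\times\mathbb R^{d-1}=\mathbb R^D$ as follows. Its $y$-marginal is $p$, and its conditional density given $y$ is the $k$-variate Epanechnikov density with variance $\nu(y)\mathbf I_k$. Then $m_2(K^\uparrow)=1$ and $\rho_0(K^\uparrow)=\kappa(k,0)I$. By (7), $I\ge\kappa(D,0)/\kappa(k,0)$.

The $j$-variate standard normal density has $\rho_0=(4\pi)^{-j/2}$. It follows that
$$\int(\partial_1^rK)^2\Big/\int(\partial_1^r\phi)^2\ \ge\ \frac{\mathcal E(1,r)\,\mathcal E(D,0)}{\mathcal E(k,0)}=\mathcal G(1,r)\,\mathcal E(D,0). \tag{8}$$
By rotation, (8) holds for derivatives in any direction. Moreover,
$$(t^T\mathbf H^{-1}t)^r=\mathbb E(Z^Tt)^{2r}/(2r-1)!!,\qquad Z\sim N(0,\mathbf H^{-1}).$$
So (5) and (8) give $V_K\ge\mathcal G(1,r)\mathcal E(D,0)V_\phi$ for all $\mathbf H$. The lower bound follows from (6).

*Sharpness.* Take $p$ and $\nu$ from the $D$-variate Epanechnikov density with variance $\mathbf I_D$. Its conditional densities given $y$ are again Epanechnikov, so $I=\kappa(D,0)/\kappa(k,0)$.

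Let $K_1$ be a symmetric univariate density of variance one with $\rho_r(K_1)$ close to $\kappa(1,r)$, and put
$$K(x_1,y)=p(y)\,\nu(y)^{-1/2}K_1\{x_1\nu(y)^{-1/2}\}.$$
This density comes arbitrarily close to equality in (8). Convolving it with a narrow spherical normal density and rescaling preserves that property and ensures (A2).

Now let $f$ be normal with variance $\boldsymbol\Sigma=\operatorname{diag}(\tau,1,\dots,1)$. By Theorem 6 of CDW, the AMISE-optimal bandwidth for the normal kernel is a multiple of $\boldsymbol\Sigma$. Hence (6) gives $\mathrm{ARE}_f(K)\le V_K(\boldsymbol\Sigma)/V_\phi(\boldsymbol\Sigma)$. By (5), this ratio tends to the left side of (8) as $\tau\to0$. □

### A.2 Proof of the results in Section 3

Let $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere, and let $\psi=\Gamma'/\Gamma$. Put $a_j=d+2j$ and, for $u>-d$,
$$P(s)=\prod_{j=0}^{r-1}(a_j-s),\qquad\Psi(u)=\sum_{j=0}^{r-1}\psi\Big(\frac{a_j+u}D\Big),\qquad\Lambda(u)=\frac{D^{2r+1}e^{2\Psi(u)}}{\omega_d\,d^{D/2}\rho_r(\phi)}.$$
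For a spherical function $L$, write $L(R)$ for its value at radius $R$, and put
$$m(s)=\int\|x\|^{-s}L(x)\,dx,\qquad v(L)=\rho_r(L)/\rho_r(\phi).$$
Lemmas 1, 2 and 5 allow $r=0$, with the usual conventions for empty sums and products.

#### A.2.1 The lower bound

**Lemma 1.** *Let $L\in C^r(\mathbb R^d)$ be spherical, with $\|\mathsf D^{\otimes k}L(x)\|=O(\|x\|^{-d-k})$ at infinity for $0\le k\le r$. Then $m$ extends meromorphically from $0<\operatorname{Re}s<d$ to $0<\operatorname{Re}s<d+r$, and*
$$\rho_r(L)=\frac1{2\pi\omega_d}\int_{-\infty}^\infty|(Pm)(D/2+iy)|^2dy.$$

*Proof.* Let $L_r=\Delta^{r/2}L$ for even $r$, and let $L_r$ be the radial derivative of $\Delta^{(r-1)/2}L$ for odd $r$. Then $\rho_r(L)=\int L_r^2$.

For $0<\operatorname{Re}s<d$, integrate by parts using $\Delta\|x\|^z=z(z+d-2)\|x\|^{z-2}$. The boundary terms vanish, and
$$\int\|x\|^{r-s}L_r(x)\,dx=(-1)^r\,m(s)\prod_{j=0}^{\lceil r/2\rceil-1}(a_j-s)\prod_{k=1}^{\lfloor r/2\rfloor}(2k-s).$$
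The left side is analytic for $0<\operatorname{Re}s<d+r$, which gives the extension.

On the line $s=D/2+iy$ we have $|2k-s|=|D-2k-s|=|a_{r-k}-s|$. So the right side has modulus $|Pm|$ there. The left side equals $\omega_d\int_0^\infty L_r(R)R^{d/2-iy}\,dR/R$. Plancherel's theorem in the variable $\log R$ completes the proof. □

**Lemma 2.** *Let $L$ be spherical, with $\rho_r(L)<\infty$ and $\int|L|\le M$, where $M\ge1$. For $0<\sigma\le d/4$ and all real $y$,*
$$|m(\sigma+iy)|\le M\,d^{-\sigma/2}\Big\{\frac{4\pi\,v(L)}{\Lambda(-\sigma)}\Big\}^{\sigma/D}.$$

*Proof.* The function $L$ lies in $L_1$ and in the Sobolev space $H^r$. Since $\|x\|^{-\sigma}$ is locally square integrable, $m(\sigma+iy)$ is an absolutely convergent, continuous functional on $L_1\cap H^r$. By truncation and mollification we may therefore assume that $L$ is smooth with compact support.

Its radial profile is then a smooth even function. Repeated integration by parts in $m(s)=\omega_d\int_0^\infty R^{d-s-1}L(R)\,dR$ shows that $m$ is meromorphic, with at most simple poles at $d,d+2,d+4,\dots$. It also shows that $m$ decays faster than any power of $|\operatorname{Im}s|$ in vertical strips.

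Let $b=D/2$ and consider
$$\Phi(s)=m(s)\prod_{j=0}^{r-1}\frac{\Gamma\{(a_j+s)/D\}}{\Gamma\{(a_j-s)/D\}},\qquad0\le\operatorname{Re}s\le b.$$
Every pole of $m$ in this strip is one of $a_0,\dots,a_{r-1}$, and is cancelled by the corresponding denominator. The gamma ratios grow at most polynomially. So $\Phi$ is analytic and bounded on the closed strip.

On the left edge each gamma ratio has modulus one, so $|\Phi|\le M$. On the right edge, if $z=(a_j-s)/D$, then $(a_j+s)/D=1+\bar z$. The ratio therefore has modulus $|z|$, and $|\Phi|=D^{-r}|Pm|$.

Put $\eta=\sigma/b\le1/2$. Seen from $\sigma+iy$, the harmonic measure of the right edge has mass $\eta$. Its density at $b+iy'$ is
$$\frac{\sin\pi\eta}{2b\,[\cosh\{\pi(y'-y)/b\}+\cos\pi\eta]}\le\frac{\tan(\pi\eta/2)}{2b}\le\frac\eta b.$$
The log modulus of a bounded analytic function is at most the integral of its boundary values against harmonic measure (Stein and Weiss, 1971, Chapter V, Section 4). Jensen's inequality on the right edge, followed by Lemma 1, gives
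$$|\Phi(\sigma+iy)|\le M\Big\{\frac1b\int|\Phi(b+iy')|^2dy'\Big\}^{\eta/2}=M\Big\{\frac{4\pi\omega_d\,\rho_r(L)}{D^{2r+1}}\Big\}^{\sigma/D}.$$

Finally, the series for $\psi$ shows that $\operatorname{Re}\psi(x+it)\ge\psi(x)$ for $x>0$. Hence
$$\log\Big|\frac{\Gamma\{(a_j+\sigma+iy)/D\}}{\Gamma\{(a_j-\sigma-iy)/D\}}\Big|=\int_{(a_j-\sigma)/D}^{(a_j+\sigma)/D}\operatorname{Re}\psi(x+iy/D)\,dx\ge\frac{2\sigma}D\,\psi\Big(\frac{a_j-\sigma}D\Big).$$
Thus $|m(\sigma+iy)|\le|\Phi(\sigma+iy)|\,e^{-2\sigma\Psi(-\sigma)/D}$, which yields the result. □

For a spherical density $K$ with $m_2(K)=1$, Jensen's inequality gives $m(\sigma)\ge d^{-\sigma/2}$. Lemma 2 with $M=1$ then gives $v(K)\ge\Lambda(-\sigma)/(4\pi)$. Letting $\sigma\to0$, we obtain
$$\mathcal E(d,r)\ge\Lambda(0)/(4\pi). \tag{9}$$

#### A.2.2 The construction

The preceding proof suggests choosing $m$ close to the reciprocal of the product of gamma ratios, which is a limit of rescaled Blaschke products. The next lemma turns a finite Blaschke product into a nonnegative function.

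**Lemma 3.** *Let $\alpha_1,\dots,\alpha_N$ be distinct positive numbers. There is a linear combination $F$ of the functions $e^{-\alpha_iu}$ such that $0\le F\le2$ on $(0,\infty)$ and*
$$\int_0^\infty e^{-zu}F(u)\,du=\frac1z\Big(1-\prod_{i=1}^N\frac{\alpha_i-z}{\alpha_i+z}\Big),\qquad\operatorname{Re}z>-\min_i\alpha_i,\quad z\ne0.$$

*Proof.* For $\xi\in(0,\infty)^N$ let $W(\xi)=\det(e^{-\alpha_i\xi_j})$. For a vector of any length let $\epsilon(\xi)=\prod_{i<j}\operatorname{sgn}(\xi_i-\xi_j)$.

By Rolle's theorem, a nontrivial combination of $N$ real exponentials has at most $N-1$ real zeros. So $W\neq0$ when the $\xi_j$ are distinct, and the symmetric function $W\epsilon$ has constant sign. With $Z=\int W\epsilon$, the function $W\epsilon/Z$ is a probability density. Define
$$S(u)=\frac1Z\int\prod_{j=1}^N\operatorname{sgn}(u-\xi_j)\,W(\xi)\epsilon(\xi)\,d\xi=\frac1Z\int W(\xi)\,\epsilon(u,\xi)\,d\xi.$$
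Then $|S|\le1$, and $S(u)\to1$ as $u\to\infty$.

As a function of $u$, the product of signs jumps by $2\prod_{j\ne i}\operatorname{sgn}(\xi_i-\xi_j)$ at $\xi_i$. By Fubini's theorem and symmetry, $S$ is absolutely continuous, with
$$S'(u)=\frac{2N}Z\int W(u,\xi_2,\dots,\xi_N)\,\epsilon(\xi_2,\dots,\xi_N)\,d\xi_2\cdots d\xi_N.$$
This is a linear combination of the $e^{-\alpha_iu}$. Hence so is $F=1-S$, and $0\le F\le2$.

Next, $\int_0^\infty e^{-\alpha_iu}S(u)\,du=0$ for each $i$. To see this, expand the determinant in $e^{-\alpha_iu}W(\xi)$. Each term contains $e^{-\alpha_i(u+\xi_j)}$ for some $j$. Exchanging $u$ and $\xi_j$ leaves that term unchanged and reverses the sign of $\epsilon(u,\xi)$, so its contribution vanishes.

The Laplace transform of $S=1-F$ has the form $Q(z)/\{z\prod_i(\alpha_i+z)\}$, where $Q$ is a polynomial of degree at most $N$ with $Q(0)=\prod_i\alpha_i$. We have shown that $Q(\alpha_i)=0$ for each $i$. Therefore $Q(z)=\prod_i(\alpha_i-z)$, and the formula follows by analytic continuation. □

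**Lemma 4.** *Let $r\ge1$ and $\lambda>2$. There are kernels $K_J$, $J\ge2$, satisfying (A2) and of the form described in Theorem 2, such that*
$$\limsup_{J\to\infty}\ m_2(K_J)^{D/2}v(K_J)\le\frac{\lambda^2}{D^2}\Big(\frac\lambda{\lambda-2}\Big)^D\Lambda(2\lambda).$$

*Proof.* The numbers $a_j+kD$, for $0\le j<r$ and $k\ge0$, are distinct. Let $\mathcal A$ be the set of those with $k<J$. Take $F$ from Lemma 3 with exponents $a+\lambda$, $a\in\mathcal A\setminus\{d\}$, and set $F=1$ on $(-\infty,0]$. For $-\lambda<\operatorname{Re}s<d$,
$$\int_{-\infty}^\infty e^{(\lambda+s)u}F(u)\,du=\frac1{\lambda+s}\prod_{a\in\mathcal A\setminus\{d\}}\frac{a+2\lambda+s}{a-s}.$$

Since $F\ge0$, there is a random variable $U$ with density proportional to $e^{\lambda u}F(u)$. Let $Y$ be uniform on the unit ball and $V_0,\dots,V_{r-1}$ uniform on $(0,1)$, with all these variables independent. Define $K_J$ to be the density of
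$$X=e^{-U}\,Y\prod_{j=0}^{r-1}V_j^{1/(a_j+JD)}.$$
This is a mixture of uniform densities on centred balls, so it is a nonincreasing function of $\|x\|$. Its transform $m(s)=\mathbb E\|X\|^{-s}$ is
$$m(s)=\frac\lambda{\lambda+s}\cdot\frac{d+2\lambda}{d+2\lambda+s}\prod_{a\in\mathcal A}\frac{1+s/(a+2\lambda)}{1-s/a}\ \prod_{j=0}^{r-1}\frac1{1-s/(a_j+JD)}. \tag{10}$$

*Form and smoothness.* The singularity of (10) at $-d-2\lambda$ is removable, and all the poles are simple. So we can write
$$m(s)=\frac\beta{\lambda+s}+\sum_{j=0}^{r-1}\sum_{k=0}^J\frac{\beta_{jk}}{a_j+kD-s}.$$
By uniqueness of Mellin transforms,
$$\omega_dK_J(x)=\begin{cases}\sum_{j,k}\beta_{jk}\|x\|^{2j+kD},&\|x\|\le1,\\ \beta\,\|x\|^{-d-\lambda},&\|x\|>1.\end{cases}$$
Since $m(iy)=O(|y|^{-r-2})$, the density of $\log\|X\|$ is $C^r$. Thus $K_J$ is $C^r$ away from the origin. Each exponent $2j+kD$ is even or exceeds $r$, so $K_J$ is also $C^r$ at the origin. Therefore (A2) holds and Lemma 1 applies.

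*The bound on $\rho_r$.* From (10),
$$P(s)m(s)=\frac\lambda{\lambda+s}\cdot\frac{d+2\lambda}{d+2\lambda+s}\ \prod_{j=0}^{r-1}a_j\ \prod_{a\in\mathcal A}\frac{1+s/(a+2\lambda)}{1-s/(a+D)}.$$
On $\operatorname{Re}s=D/2$ we have $|a+D-s|=|a+s|$ and $|1+s/(a+2\lambda)|\le|1+s/a|$. Each factor of the last product therefore has modulus at most $(a+D)/a$. These bounds telescope, giving
$$|P(s)m(s)|\le\frac\lambda{|\lambda+s|}\prod_{j=0}^{r-1}(a_j+JD)\le\frac{\lambda\,\{(J+1)D\}^r}{|\lambda+s|}.$$
Since $\int|\lambda+D/2+iy|^{-2}dy\le2\pi/D$, Lemma 1 yields
$$\rho_r(K_J)\le\omega_d^{-1}\lambda^2D^{2r-1}(J+1)^{2r}. \tag{11}$$

*The second moment.* We have $d\,m_2(K_J)=m(-2)$. At $s=-2$, each of the first two factors of (10) is at most $\lambda/(\lambda-2)$, and the last product is at most one. Also,
$$\frac{1-2/(a+2\lambda)}{1+2/a}=\Big(1-\frac2{a+2\lambda}\Big)\Big(1-\frac2{a+2}\Big)\le e^{-4/(a+2\lambda)}.$$
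Put $x_j=(a_j+2\lambda)/D$. Using $\sum_{k<J}(x+k)^{-1}=\psi(x+J)-\psi(x)$, we obtain
$$\{d\,m_2(K_J)\}^{D/2}\le\Big(\frac\lambda{\lambda-2}\Big)^D\exp\Big\{2\Psi(2\lambda)-2\sum_{j=0}^{r-1}\psi(x_j+J)\Big\}. \tag{12}$$
Multiply (11) by (12), and use $\psi(x_j+J)-\log(J+1)\to0$ as $J\to\infty$. □

#### A.2.3 Proof of Theorem 2

**Lemma 5.** *With absolute implied constants,*
$$\Lambda(0)=D^{1/2}c(\theta)^{D/2}e^{O(1/\theta)},\qquad\Lambda(u)=\Lambda(0)\,e^{O(|u|r/d)}\quad\text{for }u\ge-d/4.$$

*Proof.* We have $\rho_r(\phi)=(2\pi)^{-d}\omega_d\Gamma(D/2)/2$. By Stirling's formula,
$$\Lambda(u)e^{-2\Psi(u)}=\frac{2^{d-1}\Gamma(d/2)^2D^{2r+1}}{\Gamma(D/2)\,d^{D/2}}\asymp\frac{D^{1/2}}\theta\big\{2(e/\theta)^{1-2\theta}\big\}^{D/2}.$$
The quantity $2\Psi(0)/D$ is a Riemann sum of mesh $2/D$ for $\int_\theta^1\psi=-\log\Gamma(\theta)$. The function $\psi$ is increasing, and $\psi(1)-\psi(\theta)\le1/\theta$. Hence $|2\Psi(0)+D\log\Gamma(\theta)|\le2/\theta$, which proves the first statement.

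The function $\psi'$ is decreasing, and $\psi'(x)\le3/x^2$ on $(0,1]$. For $u\ge-d/4$ we have $a_j+u\ge3a_j/4$. Since also $a_{j+1}\le3a_j$,
$$0\le\Psi'(u)\le\frac{16D}3\sum_{j=0}^{r-1}\frac1{a_j^2}\le16D\sum_{j=0}^{r-1}\frac1{a_ja_{j+1}}=\frac{16r}d.$$
This proves the second statement. □

*Proof of Theorem 2.* The lower bound follows from (9) and Lemma 5.

For the upper bound take $\lambda=3(dD/r)^{1/2}$, so that $4\le\lambda\le3D$. By Lemmas 4 and 5, for $J$ large enough,
$$m_2(K_J)^{D/2}v(K_J)\le18\,e^{4D/\lambda}\,\Lambda(0)\,e^{O(\lambda r/d)}.$$
Both $D/\lambda$ and $\lambda r/d$ are constant multiples of $(r/\theta)^{1/2}$. Also $1/\theta\le3r$, so $1/\theta\le(3r/\theta)^{1/2}$. The estimate of $\Lambda(0)$ in Lemma 5 completes the proof. □

#### A.2.4 Proof of Corollary 1

We first verify the stated properties of $c$ and $g$. We have
$$(\log c)'(\theta)=2\log\theta-1/\theta-2\psi(\theta),\qquad\{\log(c(\theta)/\theta)\}'=2\log\theta-2\psi(1+\theta).$$
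The classical inequalities
$$\psi(x)<\log x-\frac1{2x},\qquad\psi'(x)>\frac1x+\frac1{2x^2},\qquad\psi(1+x)>\log x$$
show that $\log c$ is increasing and concave, and that $c(\theta)/\theta$ is decreasing. Now $-\log g(\theta)$ is the slope of the chord of $\log c$ over $[\theta,1]$. So $g$ increases to $\exp\{-(\log c)'(1)\}=e^{1-2\gamma}$. The behaviour at zero follows from $\theta\Gamma(\theta)\to1$.

Divide the bounds of Theorem 2 by (3) and take $r$th roots. The first statement follows, since $D/(2r)=1/(1-\theta)$ and $r^{-1}(r/\theta)^{1/2}=(1/r+2/d)^{1/2}$.

Now let $r\to\infty$. Along any sequence with $d\to\infty$, the upper limit of $\mathcal G(d,r)^{1/r}$ is at most $e^{1-2\gamma}$, and this value is the limit if $r/d\to0$. Along any sequence with $d$ bounded, $g(\theta)\to0$, so $\mathcal G(d,r)^{1/r}\to0$. This proves the second statement.

The ARE of the kernel in Theorem 2 obeys the same two bounds as $\mathcal E(d,r)$, which proves the last statement. □

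### A.3 Proof of the results in Section 4

#### A.3.1 Proof of Theorem 3

We work along an arbitrary sequence of pairs $(d,r)$ with $d\to\infty$. By Plancherel's theorem,
$$\mathrm{MISE}(L)=(2\pi)^{-d}\int\|t\|^{2r}\Big\{|1-\tilde L(t)|^2e^{-\|t\|^2}+n^{-1}|\tilde L(t)|^2\big(1-e^{-\|t\|^2}\big)\Big\}dt. \tag{13}$$
This is convex in $L$ and orthogonally invariant. In computing $N_M$ we may therefore take $L$ spherical.

Let $T$ have density proportional to $\|t\|^{2r}e^{-\|t\|^2}$. Then
$$\mathrm{MISE}(L)/\rho_r(\phi)=\mathbb E|1-\tilde L(T)|^2+n^{-1}\big\{v(L)-\mathbb E|\tilde L(T)|^2\big\}, \tag{14}$$
and the term in braces is nonnegative.

Put $w(x)=D\|x\|^2/(4d)$ and $q(L)=\int e^{-w}L$. We claim that, uniformly over spherical $L\in\mathcal K_M$,
$$\mathbb E|\tilde L(T)-q(L)|^2\to0. \tag{15}$$
If $\Theta$ is uniform on the unit sphere, then $d^{1/2}\Theta_1$ tends to $N(0,1)$ in total variation, by Scheffé's lemma. Its characteristic function thus converges uniformly, so
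$$\sup_t\Big|\tilde L(t)-\int e^{-\|t\|^2\|x\|^2/(2d)}L(x)\,dx\Big|\le M\,o(1).$$
Also, $\|T\|^2$ has a gamma distribution with shape $D/2$, so $\zeta=2\|T\|^2/D\to1$ in probability. Hence the bounded variable $\sup_{w\ge0}|e^{-\zeta w}-e^{-w}|$ tends to zero in mean square. This proves (15).

*Upper bound.* Put $p=(1+M)/2$, and fix $\ell$ with $\log p<\ell<\ell_M$. Take a spherical density $K$ with $m_2(K)=1$ and $v(K)\le2\mathcal E(d,r)$.

Choose $h$ so that $q(K_{h^2\mathbf I})=e^{-\ell}$. Jensen's inequality gives $h^2\ge4\ell/D$. Choose $h_1\ge h$ with $q(K_{h_1^2\mathbf I})\le1/d$, and let
$$L=pK_{h^2\mathbf I}-(p-1)K_{h_1^2\mathbf I}\in\mathcal K_M.$$
By (15), the first term of (14) tends to $(1-pe^{-\ell})^2<\varepsilon$. By the triangle inequality, $v(L)\le M^2h^{-D}v(K)$. So for large $d$,
$$N_M\le1+C_{\varepsilon,M,\ell}\ \mathcal E(d,r)\,\{D/(4\ell)\}^{D/2}.$$
Apply (4), note that $c(\theta)D\ge2d/e\to\infty$, and let $\ell\uparrow\ell_M$.

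*Lower bound.* Fix $\ell>\ell_M$. Suppose that, along a subsequence, a spherical $L\in\mathcal K_M$ attains relative error at most $\varepsilon$ with $n^{2/D}\le c(\theta)D/(4\ell)$. By (14) and (15),
$$q(L)\ge1-\sqrt\varepsilon-o(1),\qquad v(L)\le n\varepsilon+M^2\le(1+M^2)n. \tag{16}$$

Take $\sigma=d^{1/2}/4$. Lemma 5 gives $\Lambda(-\sigma)^{2/D}\sim c(\theta)$. By Lemma 2 and (16), uniformly on the line $\operatorname{Re}z=\sigma/2$,
$$\Big|\int w^{-z}L\Big|=(4d/D)^{\sigma/2}|m(2z)|\le M\Big\{\frac{1+o(1)}\ell\Big\}^{\sigma/2}. \tag{17}$$

Fix $\ell_M<w_0<w_1<\ell$. Let $\chi\colon[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,w_0]$ and to zero on $[w_1,\infty)$. Two integrations by parts show that, for $\operatorname{Re}z>0$,
$$\Big|\int_0^\infty e^{-w}\chi(w)\,w^{z-1}dw\Big|\le C_\chi\,w_1^{\operatorname{Re}z}\,|z|^{-2}.$$
Mellin inversion on $\operatorname{Re}z=\sigma/2$, Fubini's theorem and (17) now give
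$$\Big|\int e^{-w}\chi(w)L\Big|\le\frac{C_\chi M}{\sigma}\Big[\frac{\{1+o(1)\}w_1}\ell\Big]^{\sigma/2}\to0.$$

On the other hand, $0\le e^{-w}\{1-\chi(w)\}\le e^{-w_0}$, and the positive part of $L$ has mass at most $p$. Thus $q(L)\le pe^{-w_0}+o(1)$. Since $pe^{-w_0}<1-\sqrt\varepsilon$, this contradicts (16).

*The normal kernel.* For $L=\phi_{\mathbf H}$, polar coordinates express (13) as the average, over unit vectors $u$, of one fixed function of $u^T\mathbf Hu$. So it suffices to consider $\mathbf H=h^2\mathbf I_d$, for which
$$v(L)=h^{-D},\qquad q(L)=\{1+Dh^2/(2d)\}^{-d/2}.$$
The upper bound follows as above, with $K=\phi$ and $M=1$. Conversely, relative error at most $\varepsilon$ implies (16) with $M=1$. This forces $Dh^2/4\le\ell_1+o(1)$ and $n\ge h^{-D}/2$, which is the lower bound. □

### A.4 Proof of the results in Section 5

#### A.4.1 Proof of Corollary 2

For spherical $f$, polar coordinates express $\mathrm{AMISE}(\phi,\mathbf H)$ as the average, over unit vectors $u$, of
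$$n^{-1}\rho_r(\phi)(u^T\mathbf Hu)^{-D/2}+\tfrac14\rho_{r+2}(f)(u^T\mathbf Hu)^2.$$
As a function of $u^T\mathbf Hu$, this has a unique minimiser, proportional to $\rho_{r+2}(f)^{-2/(D+4)}$. So the optimal matrix is scalar, and
$$\tau_f=\{\rho_{r+2}(\phi)/\rho_{r+2}(f)\}^{2/(D+4)}.$$
Convolution with a narrow normal density ensures (A1), does not increase $\rho_{r+2}$, and changes the variance arbitrarily little. Hence $\sup_f\tau_f=\mathcal E(d,r+2)^{-2/(D+4)}$, and (4) completes the proof. □
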